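# Operator Shadows under Noise: A Threshold and a Direct-Sum Theorem for Dynamical Correlators

Claude

*Autonomous unpublished manuscript*

**Abstract.** For unitary dynamics, Bell sampling of a vectorized Heisenberg operator yields all of its diagonal out-of-time-ordered correlators (OTOCs) from one data set. We ask when this survives noise in the black-box query model. Consider an unknown $n$-qubit unitary $U$ followed by known Pauli noise that avoids the site of the observable. The Heisenberg operator is then unchanged, and each OTOC remains easy to measure. Each of the oracles $U,\bar U,U^\dagger,U^T$ may be clean or noisy. In eight of the sixteen placements, $O(1/\epsilon^2)$ queries estimate every diagonal OTOC to error $\epsilon$, each with constant confidence. In the other eight we prove a worst-case lower bound of $\Omega(\min\{M/\epsilon^2,f^{-1/8}\})$ for every list of $M$ diagonal OTOCs, where $f$ is the largest Pauli probability of the noise. The bound allows adaptivity and unlimited ancillas and quantum memory. In these placements, measuring one OTOC at a time is therefore optimal whenever $M/\epsilon^2\le f^{-1/8}$, and depolarizing noise of rate $\gamma$ raises the cost of all diagonal OTOCs at constant precision to $2^{\Theta(\gamma n)}$. For any doubly stochastic channel that can be queried together with its adjoint, we also give an algorithm whose query cost is polynomial in the Kraus rank and independent of $n$. A polynomial dependence on the rank is necessary.

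## I. Introduction

An experiment on many-body dynamics rarely targets a single number. A spreading front or an operator-size profile is assembled from many correlators, and the running time depends on whether they can share measurement data.

For states, classical shadows and Bell sampling provide such sharing [3, 4]. Chiew, Angrisani and Holmes [1], building on Ref. [2], carried it over to Heisenberg operators by measuring their vectorization. They showed that ancillas and quantum memory give exponential savings in learning OTOCs. They also asked how forward-only, backward-only or interleaved noise affects the achievable protocols and lower bounds. The question matters because an experimenter can error-correct a quantum computer, but cannot in general encode the unknown dynamics attached to it.

Noise is known to remove other quantum advantages. Examples include Grover search [5], Simon-type problems [6, 7], and two-copy purity testing and Pauli shadow tomography [7]. OTOCs are hard to measure without time reversal [8], and a reversible dilation can be exponentially more useful than the channel it implements [9]. Our setting differs in that time reversal is available and every target stays easy to estimate. Only the ability to share data between targets is at stake.

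We first give algorithms. We prepare the vectorized Heisenberg operator of an open system from black-box queries to a doubly stochastic channel and its adjoint. The query cost is set by the spectrum of the Choi state and does not depend on the system size.

We then prove our main result, a lower bound for a noise layer that has no effect on the Heisenberg operator. We classify all sixteen placements of this layer among the four oracles. Either a noiseless vectorization circuit is still available, or no protocol improves on separate measurements by more than a constant factor, up to a query budget exponential in the min-entropy of the noise. This holds for every list of diagonal OTOCs, including single-site ones. Table I collects the results.

| Problem | Upper bound | Lower bound |
|---|---|---|
| Protected placement, any list | $O(1/\epsilon^2)$ [1, 2] | – |
| Exposed placement, $M/\epsilon^2\le f^{-1/8}$ | $O(M/\epsilon^2)$ | $\Omega(M/\epsilon^2)$, Theorem 3 |
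| Exposed placement, all diagonal OTOCs | $O(f^{-6})$, Theorem 2 | $\Omega(f^{-1/8})$, Theorem 3 |
| Kraus rank at most $r\le4^{n-1}$, all diagonal OTOCs | $\mathrm{poly}(r)$, Theorem 1 | $\Omega(r^{1/8})$, Corollary 1 |
| Exposed placement, one second-order OTOC | – | $\Omega(f^{-1/8})$, Theorem 4 |

*Table I. Worst-case query bounds. The last three rows are at precision $1/4$. Placements are defined in Section II.*

## II. Framework

Let $n\ge3$, $d=2^n$ and $O=Z_1$. A doubly stochastic channel $\mathcal E$ defines the Heisenberg operator $O(t)=\mathcal E^\dagger(O)=\sum_Qc_QQ$, expanded in Pauli operators. Its diagonal OTOCs are

$$F_P=\frac1d\operatorname{tr}\big(O(t)PO(t)P\big)=\sum_Q(-1)^{\langle P,Q\rangle}c_Q^2, \tag{1}$$

where the sign records whether $P$ and $Q$ commute. They determine the weights $c_Q^2$ that describe operator growth in open systems [10]. For non-unitary $\mathcal E$, Ref. [1] studies $\operatorname{tr}(\mathcal E(P)O\mathcal E(P)O)/d$. That quantity agrees with Eq. (1) for unitary dynamics but not in general, so our bounds do not conflict with theirs.

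**OTOC estimation problem.** Given a list of $M$ distinct non-identity Paulis, output an estimate of each $F_P$. Each estimate must be within $\epsilon$ with probability at least $2/3$.

Taking medians makes all estimates correct together at an extra factor $O(\log M)$. Our lower bounds also apply to that stronger requirement.

Write $|A\rangle\!\rangle=(A\otimes I)|I\rangle\!\rangle$, where $|I\rangle\!\rangle$ is the normalized maximally entangled state. For unitary dynamics, a Bell measurement of $|O(t)\rangle\!\rangle$ returns $Q$ with probability $c_Q^2$. Hence $O(1/\epsilon^2)$ copies solve the problem for any list [1, 2].

For any $\mathcal E$ there is also a *one-at-a-time protocol*. Prepare $(I+sO)/d$ for a random sign $s$, apply $\mathcal E^\dagger$, $P$ and $\mathcal E$ in that order, and measure $O$. The outcome times $s$ has mean $F_P$, so $O(M/\epsilon^2)$ queries suffice.

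To study the position of noise, let $\mathcal N(\rho)=\sum_Ep_EE\rho E$ be a known Pauli channel on qubits $2,\dots,n$, and put

$$f=\max_Ep_E .$$

Let $\mathcal E(\rho)=\mathcal N(U\rho U^\dagger)$ with $U$ unknown. Then $O(t)=U^\dagger OU$ for every $\mathcal N$.

A protocol may query the *forward* oracles $U,\bar U$ and the *backward* oracles $U^\dagger,U^T$. A *placement* declares each oracle clean or noisy. A noisy forward oracle is followed by $\mathcal N$, and a noisy backward oracle is preceded by it. Thus noisy $U$ and $U^\dagger$ are exactly $\mathcal E$ and $\mathcal E^\dagger$. A placement is *protected* if its clean oracles include one of the pairs

$$\{U,U^\dagger\},\qquad\{\bar U,U^T\},\qquad\{U^\dagger,U^T\}.$$

The other eight placements are *exposed*.

Oracles are supplied as channels. Between queries a protocol may apply arbitrary noiseless operations to a workspace of any size, and it may choose its queries adaptively. It has no access to the environment of the noise.

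## III. Algorithms

*Operator shadows of open systems.* For non-unitary dynamics, applying the echo to $|I\rangle\!\rangle$ gives a mixed state, from which the vector $|O(t)\rangle\!\rangle$ must be extracted.

**Theorem 1 (Vectorization from channel queries).** *Let $\mathcal E$ be an unknown doubly stochastic channel and let $\tau\in(0,1]$ be known. Suppose that the eigenvalues of the Choi state below $\tau$ sum to at most $\epsilon/8$. Then $\mathrm{poly}(1/\tau,1/\epsilon)$ queries to $\mathcal E$ and $\mathcal E^\dagger$ solve the OTOC estimation problem for all $4^n-1$ Paulis.*

*In particular, $\mathrm{poly}(r/\epsilon)$ queries suffice given a bound $r$ on the Kraus rank, and $2^{O(h/\epsilon)}\mathrm{poly}(1/\epsilon)$ suffice given a bound $h$ on the entropy of the Choi state.*

The noise here may be unknown and interleaved with the evolution in any way. The algorithm, given in Appendix B, runs three echoes in superposition. An unperturbed echo pairs each forward Kraus operator with its adjoint, a perturbed echo inserts $O$, and a third branch supplies the weights that must be divided out.

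*Known Pauli noise.* In the placement model a two-copy measurement is enough.

**Theorem 2.** *For any list, the OTOC estimation problem can be solved with $O(1/\epsilon^2)$ queries in a protected placement, and with $O(\min\{M,f^{-6}\}/\epsilon^2)$ queries in every placement.*

The first claim restates the protocols of Refs. [1, 2]. The second uses their shifted encoding $|I\rangle\!\rangle+i|O(t)\rangle\!\rangle$, whose identity component serves as a reference (Appendix B).

## IV. Lower bounds and a noise threshold

*A direct-sum theorem for OTOCs.* Our main result shows that in exposed placements the factor $M$ cannot be avoided until the budget reaches a power of $1/f$.

**Theorem 3 (Direct sum).** *Fix an exposed placement, any list of $M$ distinct non-identity Paulis, and $0<\epsilon\le1/4$. Every protocol that solves the OTOC estimation problem for all $U$ makes*

$$\Omega\big(\min\{M/\epsilon^2,\ f^{-1/8}\}\big)$$

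*queries. The implied constant is absolute. In particular, the query complexity is $\Theta(M/\epsilon^2)$ whenever $M/\epsilon^2\le f^{-1/8}$.*

*Proof sketch.* The full proof is in Appendices A and C–E. We randomize $U$ by symmetries of $O$ and of one Pauli $P$, which preserves $F_P$. We hold this randomness in a purifying register, as in path recording [11, 12] and its exact Fourier versions [13, 14]. Each query adds a record to that register or removes one. In an exposed placement, backward queries almost never remove a record.

The output law of the protocol is then close to

$$\sum_{l_+,l_-}q(\,\cdot\,,l_+,l_-)\,(1+F_P)^{l_+}(1-F_P)^{l_-},$$

where $q\ge0$ does not depend on the instance. This is the likelihood of a sequence of tosses of a coin with bias $F_P$. Each toss corresponds to an echo $UPU^\dagger$. Echoes for different Paulis are nearly mutually exclusive, so with $T$ queries some Pauli receives only about $T/M$ tosses on average. Estimating its bias needs $\Omega(1/\epsilon^2)$. ∎

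Forward and backward noise thus play different roles. Forward noise is harmless when both backward oracles are clean. Noise on both backward oracles cannot be compensated even by perfect forward evolution. If only $U$ and $U^\dagger$ are available, noise on either one gives the lower bound.

*The threshold.* Theorems 1–3 determine the cost up to a constant in the exponent.

**Corollary 1.** *Let $\epsilon=1/4$. The following hold up to constant factors.*

1. *If $\mathcal N$ depolarizes each of the qubits $2,\dots,n$ with probability $\gamma$, then estimating all diagonal OTOCs in an exposed placement takes $2^{\Theta(\gamma n)}$ queries. This is polynomial in $n$ exactly when $\gamma=O(\log n/n)$.*
2. *For doubly stochastic channels of Kraus rank at most $r\le4^{n-1}$, with queries to $\mathcal E$ and $\mathcal E^\dagger$, the worst-case cost of any list lies between $\min\{M,r^{1/8}\}$ and $\min\{M,r^{O(1)}\}$. The same holds for channels with Choi entropy at most $\log_2r$.*

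*Proof.* For the first part, $f=(1-3\gamma/4)^{n-1}$. For the lower bound in the second, completely depolarize $\lfloor\log_4r\rfloor$ of the qubits $2,\dots,n$, so that $f\le4/r$, and make every oracle noisy. The upper bounds come from Theorems 1 and 2 and the one-at-a-time protocol. ∎

Local correlators are affected too. For constant $\gamma>0$ and $1/\mathrm{poly}(n)\le\epsilon\le1/4$, the $3n$ single-site OTOCs cost $\Theta(n/\epsilon^2)$ queries in an exposed placement, compared with $O(1/\epsilon^2)$ without noise.

*Higher-order correlators.* On our instances, the likelihood above depends on the dynamics only through $F_P$. This gives hardness for a single correlator.

**Theorem 4 (Second-order OTOCs).** *Fix an exposed placement and a non-identity Pauli $P$. Estimating $\operatorname{tr}[(O(t)P)^4]/d$ to error $1/2$ with probability $2/3$, for all $U$, requires $\Omega(f^{-1/8})$ queries.*

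## V. Discussion

A single OTOC can be measured by an echo that turns around at $P$. The vectorized protocol turns around at $O$, where one echo serves every $P$ at once. Our results show that when noise blocks the turn at $O$, ancillas and quantum memory cannot replace it. In the worst case, the cost of an operator shadow is exponential in the entropy lost to the environment, even if that loss leaves the operator unchanged.

Our lower bounds concern black-box access and use highly scrambling instances. Three questions remain: (i) the correct exponent of $1/f$, which lies between $1/8$ and $6$; (ii) whether requiring all estimates to be correct together forces the extra factor $\log M$; and (iii) whether the direct-sum theorem persists for geometrically local, time-independent generators.

---

## Appendix A: Preliminaries

In the lower-bound proofs, $T\ge1$ is the number of queries. We assume that $T^4\sqrt f$ is below a small absolute constant, since otherwise Theorems 3 and 4 already hold. Note that $1/d\le\sqrt f$. Operator norms are taken on the subspace of degree $O(T)$, with degree defined below. This subspace contains every state that occurs. In this appendix, $\approx$ denotes an error $O(T/d)$.

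### 1. Degrees of representations

Let $G$ be either $\mathrm U(d)$, with one block of size $m=d$, or the group $G_Q$ of unitaries commuting with a non-identity Pauli $Q$, with two blocks of size $m=d/2$. Choose a basis adapted to the blocks. Write $\Pi_s$ for the block projectors, $e_{ab}=|a\rangle\langle b|$, and $a\sim b$ when $a$ and $b$ lie in the same block.

A unitary representation $\mathcal K$ of $G$ has generators $E_{ab}=E_{ba}^\dagger$ for $a\sim b$. A *register* $R\cong\mathbb C^d$ is *direct* if it carries $g$, with generators $E^R_{ab}=e_{ab}$. It is *conjugate* if it carries $\bar g$. We then use the conjugate basis, in which $E^R_{ab}=-e_{ba}$.

An irreducible representation has a highest weight $\lambda_1\ge\dots\ge\lambda_m$ for each block. Its *degree* is $\sum_i|\lambda_i|$, summed over blocks. We use three standard facts:

- A representation of degree $k$ occurs in a product of $k$ registers.
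- Tensoring with a direct register adds $1$ to one entry $\lambda_i$. A conjugate register subtracts $1$.
- The Casimir $\mathsf C=\sum_{a\sim b}E_{ab}E_{ba}$ equals $\sum_i\lambda_i(\lambda_i+m+1-2i)$, summed over blocks.

Let $D$ be the degree operator of $\mathcal K$. The degree operator of $R\otimes\mathcal K$ equals $D+1-2\Lambda_R$ for a projector $\Lambda_R$ that commutes with $D$ and with each $\Pi_s$. With register 1 direct and register 2 conjugate, define

$$\nabla=\frac1{\sqrt m}\sum_{a\sim b}|a\rangle_1|b\rangle_2\otimes E_{ba},\qquad \Omega_R=-\frac1m\sum_{a\sim b}E^R_{ab}\otimes E_{ba},\qquad \Phi=\frac1m\sum_{a\sim b}e_{ab}\otimes e_{ab}.$$

Here $\Phi$ projects two registers onto the maximally entangled states of the blocks, and its partial trace is $I/m$. An operator of the same type as $\Omega$ appears in the lower bound of Ref. [15].

**Lemma 1.**

(a) *On degree $k$, $\nabla^\dagger\nabla=k(1+O(k/d))$.*

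(b) *$\Omega_R\approx\Lambda_R$ and $\|\operatorname{tr}_R\Lambda_R\|=O(T/d)$.*

(c) *For a matrix $Z$ on $R$, $\|\Lambda_RZ\Lambda_R\|\le\max_s|\operatorname{tr}\Pi_sZ|/m+O(T/d)\|Z\|$.*

(d) *If $\Pi$ and $\Pi'$ are projectors on $R\otimes A$ and $R\otimes A'$ for disjoint systems $A,A'$, then $\|\Pi\Pi'\|^2\le\|\operatorname{tr}_R\Pi\|\,\|\operatorname{tr}_R\Pi'\|$.*

*Proof.* By complex conjugation we may take $R$ direct.

(a) We have $\nabla^\dagger\nabla=\mathsf C/m$. Positive entries $\lambda_i$ have $i\le k$, and negative ones have $i>m-k$. Substitute these into the Casimir formula.

(b) The Casimir of $R\otimes\mathcal K$ is $\mathsf C+m-2m\Omega$. On the component obtained by increasing $\lambda_i$, this gives $\Omega=(i-1-\lambda_i)/m$. If $\lambda_i\ge0$, the degree rises and the preceding $i-1$ entries are positive, so $|\Omega|\le k/m$. If $\lambda_i<0$, the degree falls and $m-i+1\le k$, so $|\Omega-1|\le k/m$. Thus $\Omega\approx\Lambda$ and $\Lambda\le4\Omega^2$. Finally, $\operatorname{tr}_R\Omega^2=\mathsf C/m^2$.

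(c) Expand

$$\Omega Z\Omega=m^{-2}\sum_{a\sim b,\ b'\sim a'}Z_{bb'}\,e_{aa'}\otimes E_{ba}E_{a'b'}$$

and use $E_{ba}E_{a'b'}=E_{a'b'}E_{ba}+\delta_{aa'}E_{bb'}-\delta_{bb'}E_{a'a}$. The third term contributes $\sum_s(\operatorname{tr}\Pi_sZ/m)\Pi_s\Omega$. The second has norm $O(T\|Z\|/m^2)$. Between unit vectors $\phi$ and $\psi$, the first is bounded by Cauchy–Schwarz:

$$m^{-2}\Big|\sum Z_{bb'}\langle E_{b'a'}\phi_a,\,E_{ba}\psi_{a'}\rangle\Big|\le m^{-2}\|Z\|\,\|\mathsf C\|=O(T/d)\|Z\|.$$

Now apply (b).

(d) We have $\Pi\Pi'=\sum_a(\Pi|a\rangle)\otimes(\langle a|\Pi')$, where the two factors have input spaces $A$ and $R\otimes A'$. This is the product of the row with entries $\langle a|\Pi'$ and the column with entries $\Pi|a\rangle$. Their squared norms are $\|\operatorname{tr}_R\Pi'\|$ and $\|\operatorname{tr}_R\Pi\|$. ∎

### 2. Purified protocols

By adding dummy queries, at a cost of a factor four, we may assume that the oracles are called in a fixed order. We dilate all intermediate operations and all noise events to isometries.

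Fix a non-identity Pauli $P$ and a unitary $C$. The *$C$-ensemble* is

$$U=WCV,\qquad W\in G_O,\ V\in G_P\ \text{ independent and Haar distributed}.$$

The state of the protocol, as a function of $(W,V)$, is a unit vector $\Psi\in\mathcal H\otimes\mathcal K$ with $\mathcal K=L^2(G_O)\otimes L^2(G_P)$. Initially it is constant in $(W,V)$. A query $J\in\{U,\bar U,U^\dagger,U^T\}$ acts unitarily on $R\otimes\mathcal K$ by pointwise multiplication, where $R$ is the query register.

The two groups act on $\mathcal K$ by $\psi(W,V)\mapsto\psi(g_O^{-1}W,Vg_P)$. We mark the associated operators by superscripts $O$ and $P$. Forward queries have their input on the $P$ side and their output on the $O$ side, and backward queries the reverse. The register is direct for $U,U^\dagger$ and conjugate for $\bar U,U^T$.

Substitution gives the *intertwining rule*:

- For the input group, $J$ carries the action on $R\otimes\mathcal K$ to the action on $\mathcal K$.
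- For the output group, $J$ carries the action on $\mathcal K$ to the action on $R\otimes\mathcal K$.

In particular,

$$J^\dagger D^{\rm in}J=D^{\rm in}+1-2\Lambda^{\rm in},\qquad JD^{\rm out}J^\dagger=D^{\rm out}+1-2\Lambda^{\rm out}. \tag{A1}$$

So $\Lambda^{\rm out}J(1-\Lambda^{\rm in})$ is the part of $J$ that raises both degrees.

**Lemma 2.**

(a) *$J(1-\Lambda^{\rm in})\approx\Lambda^{\rm out}J(1-\Lambda^{\rm in})$.*

(b) *For a fixed matrix $Z$, the norm of $(1-\Lambda^O)WZW^\dagger(1-\Lambda^O)$ obeys the bound in Lemma 1(c). The complex-conjugate statement also holds.*

*Proof.* Each factor of $\mathcal K$ also carries the action by multiplication on the side facing $C$. By the Peter–Weyl theorem, this action has the same degree operator. Let $\Lambda'$ and $\Lambda''$ be its projectors for $V$ and $W$. Applying Eq. (A1) to each factor separately gives

$$V(1-\Lambda^P)=\Lambda'V,\qquad(1-\Lambda^O)W=W\Lambda''.$$

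Hence $(1-\Lambda^O)U(1-\Lambda^P)=W\Lambda''C\Lambda'V\approx0$ by Lemma 1(b, d). The other queries follow by taking adjoints and conjugates. The operator in (b) equals $W\Lambda''Z\Lambda''W^\dagger$. ∎

## Appendix B: Details of the algorithms

*Proof of Theorem 1.* Choose Kraus operators with $\operatorname{tr}(K_i^\dagger K_j)=d\,p_i\delta_{ij}$, where the $p_i$ are the Choi eigenvalues. Start with a qutrit in uniform superposition and two pairs $|I\rangle\!\rangle|I\rangle\!\rangle$. Apply $\mathcal E$ to the first half of the first pair. Controlled on the qutrit value $0$, $1$ or $2$, do nothing, apply $O$ there, or exchange the pairs. Then apply $\mathcal E^\dagger$ in the same position.

The resulting state $\rho$ has qutrit blocks $\rho_{ab}=Y_aY_b^\dagger/3$, where

$$Y_0|ij\rangle=|K_j^\dagger K_i\rangle\!\rangle|I\rangle\!\rangle,\quad Y_1|ij\rangle=|K_j^\dagger OK_i\rangle\!\rangle|I\rangle\!\rangle,\quad Y_2|ij\rangle=|K_j^\dagger\rangle\!\rangle|K_i\rangle\!\rangle .$$

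Orthogonality gives $Y_0^\dagger|I\rangle\!\rangle|I\rangle\!\rangle=\sum_ip_i|ii\rangle$ and $Y_2^\dagger Y_2=\operatorname{diag}(p_ip_j)$.

Let $w$ be a fixed smooth function with values in $[0,1]$, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. Put $g(x)=9(3x)^{-3/2}w(\sqrt{3x}/\tau)$. Since $p^3g(p^2/3)/9=w(p/\tau)$,

$$\rho_{12}\,g(\rho_{22})\,\rho_{20}\,|I\rangle\!\rangle|I\rangle\!\rangle=|\tilde O\rangle\!\rangle|I\rangle\!\rangle,\qquad\tilde O=\sum_iw(p_i/\tau)K_i^\dagger OK_i. \tag{B1}$$

Both $\tilde O$ and $O(t)$ are Hermitian contractions, and $\|O(t)-\tilde O\|_1/d\le\sum_{p_i<\tau}p_i\le\epsilon/8$. Their OTOCs therefore differ by at most $\epsilon/4$.

To implement Eq. (B1), we use density-matrix exponentiation: $O(1/\xi)$ copies of a state $\sigma$ implement controlled-$e^{\pm i\sigma}$ to diamond error $\xi$ [16]. A function on $[0,1]$ with $C^2$ norm at most $a$ has a $2\pi$-periodic extension with Fourier coefficients $O(a/(1+k^2))$. Truncating this series and taking a linear combination of unitaries [17] applies that function of $\sigma$, divided by a known number of order $a$, as the success branch of a heralded operation. Diamond error $\xi$ costs $\mathrm{poly}(1/\xi)$ copies.

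Apply this with $\sigma=\rho$ and the function $x$, preparing and measuring the qutrit, to obtain $\rho_{20}$ and $\rho_{12}$. Apply it to $\rho$ with its qutrit dephased to obtain $g(\rho_{22})$. The $C^2$ norm of $g$ is $\mathrm{poly}(1/\tau)$. The ideal success branch is thus $|\tilde O\rangle\!\rangle/N$ for a known $N=\mathrm{poly}(1/\tau)$.

Measure it in the Bell basis. Record $N^2(-1)^{\langle P,Q\rangle}$ on success with outcome $Q$, and $0$ on failure. The mean is the OTOC of $\tilde O$, up to $O(N^2\xi)$. Take $\xi$ to be a small multiple of $\epsilon/N^2$ and repeat $O(N^4/\epsilon^2)$ times.

For rank at most $r$, take $\tau=\epsilon/(8r)$. For entropy at most $h$, Markov's inequality allows $\tau=2^{-8h/\epsilon}$. ∎

*Proof of Theorem 2.* The three clean pairs prepare $|U^\dagger OU\rangle\!\rangle$, $|U^TO\bar U\rangle\!\rangle$ and $(U^\dagger\otimes U^T)|O\rangle\!\rangle$, respectively. Each has Bell distribution $c_Q^2$.

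In any placement we can implement $\mathcal E$ and $\mathcal E^\dagger$, adding $\mathcal N$ ourselves where needed. The one-at-a-time protocol gives $O(M/\epsilon^2)$.

For the other bound, apply $\mathcal E$, the unitary $(I+iO)/\sqrt2$, and $\mathcal E^\dagger$ to half of $|I\rangle\!\rangle$, obtaining $\rho$. Only the branches with equal forward and backward errors overlap $|I\rangle\!\rangle$. Hence

$$\rho|I\rangle\!\rangle=\tfrac\ell2\big(|I\rangle\!\rangle+i|O(t)\rangle\!\rangle\big),\qquad\ell=\sum_Ep_E^2\ge f^2.$$

Measure $\rho^{\otimes2}$ in a basis containing $(|Q\rangle\!\rangle|I\rangle\!\rangle\pm|I\rangle\!\rangle|Q\rangle\!\rangle)/\sqrt2$ for all $Q\ne I$. The probabilities of $(Q,+)$ and $(Q,-)$ differ by $\ell^2c_Q^2/2$, and all these outcomes together have probability at most $\ell$. Record $\pm2\ell^{-2}(-1)^{\langle P,Q\rangle}$ on them, and $0$ otherwise. This has mean $F_P$ and variance at most $4f^{-6}$. ∎

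## Appendix C: Backward queries do not remove records

In this appendix all representation-theoretic operators refer to $G_O$.

**Lemma 3.** *In an exposed placement, let $\Psi$ be the state entering a backward query, after its noise if there is any. Then $\|\Lambda_R\Psi\|=O(T^{5/2}\sqrt f)$, for every $C$.*

*Proof.* Bounding each $p_E$ by $f$ and summing over all Paulis gives, for $\rho\ge0$,

$$\mathcal N_R(\rho)\le fd\;I_R\otimes\operatorname{tr}_R\rho. \tag{C1}$$

If the query is noisy, Eq. (C1) and Lemma 1(b) give

$$\|\Lambda_R\Psi\|^2=O(Tf). \tag{C2}$$

Suppose it is clean. By conjugating the whole experiment we may assume that it is $U^\dagger$. The placement is exposed, so both $U$ and $U^T$ are noisy. We will follow the vector $\mathsf b\Psi$ through the protocol, where $\mathsf b=\Omega_1\nabla$. Below, $\simeq$ denotes an error $O(T^{3/2}/d)$.

*Step 1: commutation relations.* Define isometries from $R$ to $1\otimes2\otimes R$ by

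$$K|a\rangle=\frac1{\sqrt m}\sum_{b\sim a}|a\rangle_1|b\rangle_2|b\rangle_R,\qquad\bar K|b\rangle=\frac1{\sqrt m}\sum_{a\sim b}|a\rangle_1|b\rangle_2|a\rangle_R .$$

Let $\mathsf b'$ be the operator $\mathsf b$ formed from the representation $R\otimes\mathcal K$. The intertwining rule gives $\mathsf bJ=J\mathsf b'$ for backward queries and $\mathsf b'J=J\mathsf b$ for forward queries.

For direct $R$, the definitions give $\Omega_1K=K\Omega_R$ and $K^\dagger\nabla=-\Omega_R$. Hence

$$K^\dagger\mathsf b=-\Omega_R^2\simeq-\Lambda_R. \tag{C3}$$

Moreover $\mathsf b'=(\Omega_1+\omega)(\nabla+K)$, where $\omega=-\frac1m\sum_{a\sim b}e_{ab}\otimes e_{ba}$ has norm $1/m$. Thus

$$\mathsf b'\simeq\mathsf b+K\Lambda_R\simeq(1-KK^\dagger)\mathsf b.$$

For conjugate $R$, we have $\mathsf b'=(\Omega_1+\Phi_{1R})(\nabla-\bar K)$. The definitions give $\Phi_{1R}\nabla=\bar K\Omega_R$ and $\Phi_{1R}\bar K=\bar K$. Lemma 1(b, d) gives $\|\Omega_1\Phi_{1R}\|=O(T/d)$. Thus

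$$\mathsf b'\simeq\mathsf b-\bar K(1-\Lambda_R),\qquad(1-\Phi_{1R})\mathsf b'\simeq\mathsf b.$$

Combining these with the intertwining rule,

$$\begin{aligned}\mathsf bU&\simeq U\mathsf b-K\Lambda_RU,&\qquad\mathsf bU^T&\simeq U^T\mathsf b-U^T\bar K(1-\Lambda_R),\\ \mathsf b\bar U&\simeq(1-\Phi_{1R})\bar U\mathsf b,&\mathsf bU^\dagger&\simeq U^\dagger(1-KK^\dagger)\mathsf b.\end{aligned} \tag{C4}$$

*Step 2: unrolling.* The operator $\mathsf b$ annihilates the initial state and commutes with all isometries between queries. At a $U^T$ query, Eq. (C2) lets us drop $\Lambda_R$ from Eq. (C4). Up to a total error $O(T^{5/2}\sqrt f)$, the vector $\mathsf b\Psi$ is therefore a sum of at most $T$ propagated *sources*.

A source is either $K\phi$ followed by noise, with $\|\phi\|\le1$, or $\bar K\phi$ for a unit vector $\phi$ that has just passed through noise. It is propagated by contractions that do not act on register 2, interspersed with at most $T$ projectors $1-KK^\dagger$.

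*Step 3: one source.* Trace out the environment of the noise event attached to the source, which is never acted on again. We claim that the resulting operator is at most

$$2fd\;I_2\otimes\sigma\qquad\text{for some }\sigma\ge0,\ \operatorname{tr}\sigma\le1. \tag{C5}$$

For the first kind of source, use Eq. (C1) and $\operatorname{tr}_R(K|\phi\rangle\langle\phi|K^\dagger)\le(I_2/m)\otimes\sum_s\Pi_s|\phi\rangle\langle\phi|\Pi_s$. For the second, use Eq. (C1), $\bar K\bar K^\dagger\le I_2\otimes\Phi_{1R}$ and $\operatorname{tr}\Phi=2$.

Contractions that avoid register 2 preserve the bound (C5). Since $KK^\dagger\le\Phi_{2R}$, any vector $\xi$ obeying it has $\|K^\dagger\xi\|^2\le2fd/m=4f$. Delete the projectors $1-KK^\dagger$ one at a time, earliest first. Each deletion changes the propagated vector by at most $2\sqrt f$.

Each source thus contributes $O(T\sqrt f)$ to $\|K^\dagger\mathsf b\Psi\|$. Summing over sources and using Eq. (C3) proves the lemma. ∎

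## Appendix D: The likelihood of an arbitrary protocol

Fix $P$ and $C$, and put

$$B=UPU^\dagger=WCPC^\dagger W^\dagger,\qquad F=\tfrac1d\operatorname{tr}(OBOB),\qquad\eta=\tfrac1d\operatorname{tr}(OB).$$

Both numbers are constant on the $C$-ensemble, and $F=F_P$. Assume that $|F|\le1/2$ and that $T|\eta|$ is below a small constant. Put $\delta=T/d+|\eta|$. In this appendix, $\approx$ denotes an error $O(\delta)$ relative to the norm of the input vector.

### 1. A Fock-space description

Consider polynomials in independent formal variables $u_{yx}$, $\bar u_{yx}$ and $\beta_{yy'}$. The index $x$ runs over an eigenbasis of $P$, and $y,y'$ over an eigenbasis of $O$. Call $\beta_{yy'}$ *even* if $y\sim y'$ and *odd* otherwise. The groups act on these variables as they do on $U$, $\bar U$ and $B$. Evaluating at $(U,\bar U,B)$ is then an equivariant map into $\mathcal K$, and $\|\psi\|$ denotes the norm after evaluation.

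Let $\mathcal G_{k,l}$ consist of the polynomials that are homogeneous of order $k$ in $(u,\bar u)$ and of order $l$ in $\beta$, and that have the largest possible degrees,

$$D^P=k,\qquad D^O=k+2l.$$

Let $\mathcal G$ be the sum of these spaces, and let $\Gamma$ project onto $\mathcal G$ by discarding the other isotypic components of each homogeneous part. Neither depends on $C$.

Define a second norm $\|\cdot\|_{(F)}$ by declaring monomials orthogonal, with

$$\Big\|\prod_\alpha z_\alpha^{n_\alpha}\Big\|_{(F)}^2=\prod_\alpha n_\alpha!\,s_\alpha^{n_\alpha}.$$

Here $s_\alpha=1/d$ for $u$ and $\bar u$, $s_\alpha=(1+F)/d$ for even $\beta$, and $s_\alpha=(1-F)/d$ for odd $\beta$. This is a bosonic Fock norm, in which the adjoint of $z_\alpha$ is $s_\alpha\partial_\alpha$. The groups act unitarily in it, so $\Gamma$ is an orthogonal projection.

**Lemma 4.** *For $\psi\in\mathcal G$ of degree $O(T)$, $\|\psi\|^2=(1+O(T\delta))\|\psi\|_{(F)}^2$.*

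*Proof.* Distinct spaces $\mathcal G_{k,l}$ are orthogonal in both norms, so let $\psi\in\mathcal G_{k,l}$. We show that the derivatives appearing below lie in $\mathcal G$, and that

$$\begin{aligned}k\|\psi\|^2&=(1+O(\delta))\sum_{\alpha\in u,\bar u}s_\alpha\|\partial_\alpha\psi\|^2&&(k>0),\\ l\|\psi\|^2&=(1+O(\delta))\sum_{\alpha\in\beta}s_\alpha\|\partial_\alpha\psi\|^2&&(k=0).\end{aligned} \tag{D1}$$

The Fock norm satisfies these identities exactly, so induction then proves the lemma.

*Case $k>0$.* Put $\partial\psi=d^{-1/2}\sum_{y,x}|y\rangle|x\rangle\,\partial\psi/\partial u_{yx}$, and define $\bar\partial\psi$ in the same way with $\bar u$. These maps are equivariant. For $\partial$, the $y$ register is conjugate and the $x$ register is direct, and for $\bar\partial$ the types are reversed. One register changes a degree by at most one. It follows that the components lie in $\mathcal G_{k-1,l}$, and that $\Lambda$ vanishes on each of the two new registers.

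On the $P$ side, $E_{ba}=\sum_y(u_{yb}\,\partial/\partial u_{ya}-\bar u_{ya}\,\partial/\partial\bar u_{yb})$. Therefore

$$\nabla\psi=\sqrt2\,\Xi\,(\alpha_2-\alpha_1),\qquad\alpha_1=U^\dagger\bar\partial\psi,\quad\alpha_2=U^T\partial\psi. \tag{D2}$$

Here $\Xi=(1+P\otimes P)/2$ in the adapted bases. In $\alpha_i$, the query acts on the $y$ register and its output is register $i$.

We first bound the cross term. Lemma 2(a) gives $\alpha_i\approx\Lambda_i\alpha_i$. In $\alpha_2$, the representation $2\otimes\mathcal K$ has degree $k-1$ and $1\otimes2\otimes\mathcal K$ has degree $k$. Lemma 1(b), applied to $2\otimes\mathcal K$, then gives $(\Omega_1+\Phi_{12})\alpha_2\approx0$. By Lemma 1(d), $\Phi_{12}\alpha_2\approx\Phi_{12}\Lambda_2\alpha_2\approx0$. Hence $\Lambda_1\alpha_2\approx0$. Since $\Xi$ commutes with $\Lambda_1$,

$$|\langle\alpha_1,\Xi\alpha_2\rangle|=O(\delta)\|\alpha_1\|\|\alpha_2\|. \tag{D3}$$

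For the diagonal terms, Lemma 2(b) with $Z=CPC^\dagger$ gives

$$2\|\Xi\alpha_1\|^2=\|\bar\partial\psi\|^2+\langle\bar\partial\psi,(B\otimes P)\bar\partial\psi\rangle=(1+O(\delta))\|\bar\partial\psi\|^2,$$

and likewise for $\alpha_2$. Taking norms in Eq. (D2) and using Lemma 1(a) proves the first identity.

*Case $k=0$, $l>0$.* Work on the $O$ side, and put $\phi=d^{-1/2}\sum_{y,y'}|y'\rangle_1|y\rangle_2\,\partial\psi/\partial\beta_{yy'}$. As before, its components lie in $\mathcal G_{0,l-1}$ and $\Lambda_1\phi=\Lambda_2\phi=0$.

Now $E_{ba}=\sum_y(\beta_{yb}\,\partial/\partial\beta_{ya}-\beta_{ay}\,\partial/\partial\beta_{by})$. So Eq. (D2) holds with $\Xi=(1+O\otimes O)/2$, $\alpha_1=(B\otimes I)\phi$ and $\alpha_2=(I\otimes\bar B)\phi$.

Lemma 2(b) gives $\alpha_i\approx\Lambda_i\alpha_i$. The operator $\bar B$ commutes with the action on $2\otimes\mathcal K$, so the two degrees used above are now $2l-1$ and $2l$. Equation (D3) follows by the same argument.

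Finally, $BOB-FO=WZW^\dagger$ for a fixed $Z$ with traceless diagonal blocks. Lemma 2(b) gives, for $i=1,2$,

$$2\|\Xi\alpha_i\|^2=\langle\phi,(1+F\,O\otimes O)\phi\rangle+O(\delta)\|\phi\|^2.$$

The first term equals $\sum_{\alpha\in\beta}s_\alpha\|\partial_\alpha\psi\|^2$ and is at least $\|\phi\|^2/2$. Lemma 1(a) at degree $2l$ proves the second identity. ∎

### 2. The action of one query

Let $j\in\{u,\bar u,u^\dagger,u^T\}$ be the formal matrix corresponding to the query $J$, and define

$$A=\frac1d\sum_{y,x}|y\rangle\langle x|_R\otimes\frac\partial{\partial\bar u_{yx}} .$$

**Lemma 5.** *For $\chi\in\mathcal H\otimes\mathcal G$ of degree $O(T)$,*

$$J(1-\Lambda^{\rm in})\chi\approx\Gamma j\chi,\qquad U\Lambda^P\chi\approx A\chi+\Gamma\beta AP\chi. \tag{D4}$$

*The complex conjugate of the second formula holds for $\bar U$, with $\bar\beta=\beta^T$.*

*Proof.* The part of $J\chi$ in which both degrees rise is exactly $\Gamma j\chi$. The first formula is therefore Lemma 2(a).

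For the second, the expression for $E_{ba}$ on the $P$ side gives

$$\Omega^P_R=u^\dagger A+Pu^\dagger AP-\frac1m\sum_{a\sim b}e_{ab}\otimes\sum_yu_{yb}\frac\partial{\partial u_{ya}} .$$

In Fock space, the last term is $1/m$ times a sum of $O(T)$ swaps, restricted to the blocks, between $R$ and an index of one boson. Its norm is $O(T/d)$. The Fock adjoint of $A$ is $u^\dagger$, and for the same reason $Au^\dagger=1+O(T/d)$. Thus $A$ has Fock norm $O(1)$.

The space $\mathcal G$ is invariant, so $\Omega^P\chi=\Gamma\Omega^P\chi$. Lemma 4 transfers the Fock estimates to $\mathcal K$ and gives

$$\Lambda^P\chi\approx\Gamma u^\dagger A\chi+P\,\Gamma u^\dagger AP\chi .$$

Each vector $\phi\in\{A\chi,AP\chi\}$ is obtained from $\bar\partial\chi$ by contracting its $x$ register with $R$. So $\phi\in\mathcal H\otimes\mathcal G$ and $\Lambda^O\phi=0$. The first formula gives $\Gamma u^\dagger\phi\approx U^\dagger\phi$, and hence

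$$U\Lambda^P\chi\approx A\chi+BAP\chi.$$

By Lemma 2(b), $B\phi\approx\Lambda^OB\phi$. The operator $B$ preserves $D^P$ and the $O$-degree of $R\otimes\mathcal K$. So $\Lambda^OB\phi$ is the component in which $D^O$ rises by two, which is $\Gamma\beta\phi$. ∎

### 3. The output law

Let $o$ be the output of the protocol. Let $L$ be the result of measuring $(D^O-D^P)/2$ on $\mathcal K$ at the end.

**Theorem 5 (Coin-toss likelihood).** *Fix an exposed placement, a $T$-query protocol and a non-identity Pauli $P$. There are numbers $q(o,l_+,l_-)\ge0$, supported on $l_++l_-\le T$ and independent of $C$, with the following property. Suppose that $|F|\le1/2$ and that $T^4\sqrt f+T|\eta|$ is below a small absolute constant. Then the law of $(o,L)$ on the $C$-ensemble is within $\ell_1$ distance $O(T^4\sqrt f+T|\eta|)$ of*

$$\sum_{l_++l_-=L}q(o,l_+,l_-)\,(1+F)^{l_+}(1-F)^{l_-}.$$

*Proof.* Run the protocol on formal polynomials as follows. Replace each backward query by $\Gamma j$, each query $U$ by $\Gamma u+A+\Gamma\beta AP$, and each query $\bar U$ by the conjugate expression. The resulting vectors $\chi_t\in\mathcal H\otimes\mathcal G$ do not depend on $C$.

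Let $e_t=\|\Psi_t-\chi_t\|$. By Lemma 5, a forward query increases $e_t$ by at most $O(\delta)(1+e_t)$. For a backward query, write

$$J\Psi_t=J(1-\Lambda^O)\Psi_t+J\Lambda^O\Psi_t.$$

Lemmas 3 and 5 bound the increase by $O(\delta)(1+e_t)+O(T^{5/2}\sqrt f)$. Hence $e_T=O(T^4\sqrt f+T|\eta|)$.

Define $q(o,l_+,l_-)$ as the squared $(0)$-norm of the part of $\chi_T$ with output $o$, of order $l_+$ in the even variables and $l_-$ in the odd variables. Its squared $(F)$-norm is $q(1+F)^{l_+}(1-F)^{l_-}$. Since $L=l$ on $\mathcal G_{k,l}$, Lemma 4 completes the proof. ∎

## Appendix E: Proofs of the lower bounds

### 1. Counting echoes

Run the protocol on a Haar-random $U$, purified in $L^2(\mathrm U(d))$. Let $D$ be the degree for $\mathrm U(d)$, which is the same for the left and right actions. Let $\Omega$ and $\Lambda$ refer to the right action. The degrees $D^O$ and $D^P$ are defined by restriction to subgroups. They commute with $D$ and with each other, and both are at most $D$.

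**Lemma 6.** *In the final state, some $P$ in the list satisfies $\langle D-D^P\rangle\le2T/M+O(T^2/d)$.*

*Proof.* The definitions give $\Omega^P=\Omega+P\Omega P$, with $P$ acting on $R$. By Lemma 1(b),

$$\Lambda^P-\Lambda=P\Lambda P+O(T/d).$$

By Eq. (A1), a forward query increases $\langle D-D^P\rangle$ by $2\langle P\Lambda P\rangle+O(T/d)$, evaluated on its input. A backward query changes it by $-2\langle P\Lambda P\rangle+O(T/d)$, evaluated on its output, which is at most $O(T/d)$. Other operations leave it unchanged.

For distinct Paulis, $PP'$ is traceless. Lemma 1(c) then gives $\|(P\Lambda P)(P'\Lambda P')\|=O(T/d)$. Bounding the block Gram matrix of these projectors yields

$$\Big\|\sum_PP\Lambda P\Big\|\le1+O(MT/d).$$

Sum over the queries and average over the list. ∎

### 2. Proof of Theorem 3

Choose $P$ as in Lemma 6. Let $o$ record whether the estimate of $F_P$ is positive, and let $q$ be given by Theorem 5. Put $\kappa=T^4\sqrt f$ and $\theta=2\epsilon\le1/2$.

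*Step 1: $q$ describes the Haar experiment.* If $C$ is Haar distributed, so is $WCV$. The substitution $U=WCV$ respects both group actions. The law of $L$ in the Haar experiment is therefore the average of its laws on the $C$-ensembles.

For Haar $C$, we have $\mathbb E\eta=0$ and $\mathbb EF=-1/(d^2-1)$. Both functions are $O(d^{-1/2})$-Lipschitz in Hilbert–Schmidt norm. An $a$-Lipschitz function on $\mathrm U(d)$ has variance $O(a^2/d)$ [18]. Hence $\mathbb E(|F|+|\eta|)=O(1/d)$.

Except with probability $O(T/d)$, the quantity $T(|F|+|\eta|)$ is thus small. In that case Theorem 5 applies, and its likelihood factor is $1+O(T|F|)$. It follows that the Haar law of $L$ is within $O(\kappa)$ of the distribution of $l_++l_-$ under $q$.

Since $\max\{L,0\}\le D-D^P$, Bernoulli's inequality and Lemma 6 give

$$\sum q\,(1-\theta^2)^{(l_++l_-)/2}\ge1-\theta^2\langle D-D^P\rangle-O(\kappa)\ge1-\frac{2\theta^2T}M-O(\kappa). \tag{E1}$$

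*Step 2: two hard ensembles.* The matrix

$$B_\varphi=\cos\varphi\,Z_1Z_2+\sin\varphi\,X_1$$

is a traceless Hermitian involution, so it equals $CPC^\dagger$ for some unitary $C$. It has $\eta=0$ and $F=\cos2\varphi$. Choose $C_\pm$ of this form with $F=\pm\theta$.

By Theorem 5, the output laws on these two ensembles are within $O(\kappa)$ of the marginals of

$$q_\pm=q\,(1\pm\theta)^{l_+}(1\mp\theta)^{l_-}.$$

In particular, $q_\pm$ have total mass $1+O(\kappa)$. The left side of Eq. (E1) is $\sum\sqrt{q_+q_-}$. By Cauchy–Schwarz,

$$\|q_+-q_-\|_1\le\big\|\sqrt{q_+}+\sqrt{q_-}\big\|_2\,\big\|\sqrt{q_+}-\sqrt{q_-}\big\|_2=O\Big(\sqrt{\epsilon^2T/M+\kappa}\Big).$$

Every unitary in the $C_\pm$-ensemble has $F_P=\pm2\epsilon$. A correct protocol finds this sign with probability at least $2/3$, so its two output laws are at total variation distance at least $1/3$. Therefore

$$\epsilon^2T/M+T^4\sqrt f=\Omega(1),$$

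which is the claimed bound. ∎

### 3. Proof of Theorem 4

Choose $C$ and $C'$ with

$$CPC^\dagger=B_{\pi/4},\qquad C'PC'^\dagger=Z_1Z_2\,|0\rangle\langle0|_3+X_1\,|1\rangle\langle1|_3 .$$

Both ensembles have $\eta=F=0$. By Theorem 5, their output laws differ by $O(T^4\sqrt f)$.

The target $\operatorname{tr}[(O(t)P)^4]/d=\operatorname{tr}[(OB)^4]/d$ equals $-1$ throughout the first ensemble and $+1$ throughout the second. A correct protocol distinguishes them with probability at least $2/3$, so $T=\Omega(f^{-1/8})$. ∎
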